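# Conservative Dual Policy Optimization Revisited: A Counterexample and a Short Proof of a Corrected Regret Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative Dual Policy Optimization (CDPO) is a model-based reinforcement learning algorithm whose main theorem asserts that any Bayesian regret bound $\mathcal D$ for posterior sampling (PSRL) gives the bound $3\mathcal D$ for CDPO. However, this theorem is false, so it has no proof at its stated strength. In this work, we give a problem with two actions and two candidate models on which PSRL has bounded regret and CDPO has linear regret, for every trust-region radius and every way of breaking ties. The same problem refutes the accompanying sublinear regret and policy improvement bounds. We then prove the factor-three guarantee for a modified algorithm, which samples its reference model and measures its trust region over whole episodes. The proof takes a few lines and needs no confidence sets, Lipschitz condition or complexity measure. Its constant is sharp, and neither modification suffices alone.

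## 1 Introduction

A model-based agent learns only about the transitions that it tries. PSRL [10, 6] deals with this by executing the optimal policy of a model drawn from the posterior. Its regret is controlled by the eluder dimension of the model class [8, 7].

Zhang [11] proposed CDPO to obtain the same guarantee without sampling. CDPO plans in a least squares model and then raises the posterior mean value within a trust region. The published analysis bounds the regret by three sums of confidence widths. Two of these sums run along policies that the agent need not execute, and nothing forces their terms to shrink.

In this work, we show that the gap cannot be closed, because the statement itself fails (Theorem 5.1). We therefore do not give a simpler proof of the theorem as published. We prove its conclusion for a corrected algorithm, *Mixed CDPO* (Theorem 5.3), and derive an eluder dimension bound for that algorithm from first principles (Theorem 5.6). No result of [11] is used.

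The ideas behind both parts are known. The counterexample adapts the usual failure of greedy bandit algorithms [1, 9], and the correction adapts a reduction of Mansour, Slivkins and Syrgkanis [5]. To our knowledge, the failure of the CDPO theorems has not been recorded before.

## 2 Background

### 2.1 Model-Based Reinforcement Learning

Fix a Euclidean state set $\mathcal S$, an action set $\mathcal A$, a known bounded reward $r$, an initial distribution $\zeta$ and a discount $\gamma\in(0,1)$. The true model $f^*$ is drawn from a prior $\phi$ on a class $\mathcal F$. Write $V^f_\pi$ for the discounted value of policy $\pi$ in model $f$, and set

$$J_f(\pi)=\mathbb E_{s\sim\zeta}V^f_\pi(s),\qquad J=J_{f^*},\qquad \pi_f\in\arg\max_\pi J_f(\pi).$$

The normalized discounted visitation measures of $\pi$ in the true model are $\nu_\pi$ on states and $\rho_\pi$ on state-action pairs. As in [11], policy optimization is done by an oracle. We assume that maximizers exist and are chosen measurably.

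At iteration $t$, the agent runs a policy $\pi_t$ for $H\ge1$ steps from a fresh initial state. The transitions seen before iteration $t$ form the history $\mathcal H_t$, and Bayes' rule applied to them gives the posterior $\phi(\cdot\mid\mathcal H_t)$.

### 2.2 Cumulative Regret

Let $G(\pi)=J(\pi_{f^*})-J(\pi)\ge0$ be the suboptimality gap. The Bayesian regret of an algorithm is

$$\mathrm{BayesRegret}(T,\mathrm{Alg})=\sum_{t=1}^T\mathbb E\,G(\pi_t).$$

It is nondecreasing in $T$.

## 3 Provable Exploration and the Claims for CDPO

**Posterior Sampling.** PSRL draws $f_t\sim\phi(\cdot\mid\mathcal H_t)$ and executes $\pi_{f_t}$. Its analysis [6, 7] reduces the regret to the error of $f_t$ along the trajectory that is actually observed.

**Greedy Exploitation.** An agent that always trusts its current estimate can stop collecting the data that would correct it. Banihashem et al. [1] prove such failures for frequentist and Bayesian greedy agents. Slivkins, Xu and Zuo [9] characterize failure through *decoys*: wrong models that agree with the truth on the suboptimal action they recommend. Our example has a decoy that traps least squares and the posterior mean at the same time.

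**Complexity Measure.** Suppose the models are maps $\mathcal S\times\mathcal A\to\mathcal S$. A state-action pair $x$ is *$\varepsilon$-independent* of $x_1,\dots,x_n$ if some $f,f'\in\mathcal F$ satisfy

$$\sum_{i=1}^n\|f(x_i)-f'(x_i)\|^2\le\varepsilon^2,\qquad \|f(x)-f'(x)\|>\varepsilon.$$

The eluder dimension $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of a sequence whose elements are each $\varepsilon'$-independent of the earlier ones, for a common $\varepsilon'\ge\varepsilon$ [8, 7]. We write $d_E=\dim_E(\mathcal F,1/T)$, and $N$ for the $T^{-2}$-covering number of $\mathcal F$ in the norm $\sup_x\|f(x)\|$.

**Conservative Dual Policy Optimization.** Let $\tilde f_t\in\mathcal F$ be a least squares fit to $\mathcal H_t$. The *referential update* of CDPO sets $q_t=\pi_{\tilde f_t}$. The *conservative update* chooses

$$\pi_t\in\arg\max_\pi\ \mathbb E[J(\pi)\mid\mathcal H_t]\quad\text{subject to}\quad \mathbb E_{s\sim\nu_{q_t}}D_{\rm TV}\big(\pi(\cdot|s),q_t(\cdot|s)\big)\le\eta. \tag{1}$$

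Three guarantees are asserted in [11].

- **Claim A** ([11, Thm. 5.1]). If $\mathrm{BayesRegret}(T,\mathrm{PSRL})\le\mathcal D$ for all $T$, then $\mathrm{BayesRegret}(T,\mathrm{CDPO})\le3\mathcal D$ for all $T$.

- **Claim B** ([11, Thm. 5.4]). Suppose that $\mathcal F$ is finite, states have norm at most $C$, the noise is additive and sub-Gaussian, and $\|d\rho_{q_{t+1}}/d\rho_{\pi_t}\|_{L^2(\rho_{\pi_t})}\le\kappa$ for $t\le T$. Let $\iota$ be the largest absolute advantage in the true model, and let $\Delta(t)=J_{\tilde f_t}(q_t)-J_{\tilde f_t}(q_{t-1})$. Then with probability at least $1-\delta$,
$$J(\pi_t)-J(\pi_{t-1})\ge\Delta(t)-(1+\kappa)\frac{22\gamma C^2\ln(|\mathcal F|/\delta)}{(1-\gamma)H}-\frac{2\eta\iota}{1-\gamma}.\tag{2}$$

- **Claim C** ([11, Thm. 5.8]). With bounded states, additive sub-Gaussian noise and Lipschitz values, the Bayesian regret of CDPO obeys an explicit bound. For a fixed problem with $d_E$ and $N$ bounded in $T$, that bound is $O(\sqrt{T\log T})$.

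## 4 Mixed Conservative Dual Policy Optimization

The corrected algorithm keeps both updates and changes each in one respect. Fix $\eta\in[0,1)$.

**Referential Update.** The reference model is sampled from the posterior given the *reference history* $\mathcal H_t^{\rm ref}$. This history consists of the earlier episodes that were assigned to the reference policy.

**Constrained Conservative Update.** We maximize the posterior mean value over *distributions* $\mu$ on policies, subject to $D_{\rm TV}(\mu,\delta_{q_t})\le\eta$. One policy is drawn from $\mu$ and used for the whole episode. The constraint says that $\mu$ gives mass at least $1-\eta$ to $q_t$, so it is optimal to put the remaining mass on a maximizer $c_t$ of the posterior mean value.

> **Algorithm 1 (Mixed CDPO).** For $t=1,2,\dots$:
> 1. Draw $\tilde f_t\sim\phi(\cdot\mid\mathcal H^{\rm ref}_t)$ and set $q_t=\pi_{\tilde f_t}$.
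> 2. Compute $c_t\in\arg\max_\pi\mathbb E[J(\pi)\mid\mathcal H_t]$.
> 3. Toss an independent coin $Z_t\in\{0,1\}$ with $\mathbb P(Z_t=1)=1-\eta$.
> 4. Execute $\pi_t=q_t$ if $Z_t=1$, and $\pi_t=c_t$ otherwise.
> 5. Add the episode to the history. If $Z_t=1$, add it to the reference history too.

## 5 Analysis

We treat Claims A, B and C in turn. The comparison with PSRL is proved in full here, and the remaining proofs are in the Appendix.

### 5.1 Statistical Comparison between CDPO and PSRL

**The two-model problem.** Let $\mathcal S=\{-3,-2,\dots,4\}$, $\mathcal A=\{0,1\}$ and $r(s,a)=s$. Every episode starts at state $4$. The dynamics are $s'=f_\theta(s,a)+\epsilon$, where the noise is independent and uniform on $\{-2,0,2\}$, and

$$f_\theta(4,1)=\theta,\qquad f_\theta(s,a)=0\ \text{ otherwise},\qquad \theta\in\{-1,+1\}.$$

The prior probability of $\theta=+1$ is $p=1/3$.

State $4$ is never revisited, and from any other state all later rewards have mean zero. Writing $u(\pi)=\pi(1\mid4)$, we get

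$$V^{f_\theta}_\pi(s)=s\quad(s\ne4),\qquad V^{f_\theta}_\pi(4)=4+\gamma\theta\,u(\pi).\tag{3}$$

Thus $G(\pi)=\gamma(1-u(\pi))$ if $\theta=+1$, and $G(\pi)=\gamma u(\pi)$ if $\theta=-1$.

The problem meets the hypotheses of Claim C. States are bounded by $4$, the noise is $2$-sub-Gaussian, and every value function is $2$-Lipschitz by (3). Also $N\le2$ and $d_E=1$, since the two models differ at only one pair, and that pair is never independent of itself.

Call a play of action $1$ at state $4$ a *trial*. Only trials distinguish the models, and the next state $y$ of a trial is uniform on $\{-1,1,3\theta\}$. This gives two facts.

- **(P)** The posterior equals the prior until some trial returns $3\theta$. From then on, $\theta$ is known.
- **(LS)** The squared loss of $f_{-1}$ minus that of $f_{+1}$ is four times the sum of the trial outcomes.

**Theorem 5.1 (CDPO Does Not Match PSRL).** *In the two-model problem, for every $\gamma\in(0,1)$, $H\ge1$, $\eta\ge0$ and $T\ge1$, and every way of breaking ties,*

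$$\mathrm{BayesRegret}(T,\mathrm{PSRL})\le4\gamma,\qquad \mathrm{BayesRegret}(T,\mathrm{CDPO})\ge\frac{\gamma(T-1)}9 .$$

*Hence Claim A fails for all $T\ge110$, and Claim C fails for all large $T$.*

*Proof.* While $\theta$ is unknown, PSRL makes a trial with probability $p$. It therefore learns $\theta$ with probability $p/3$ per iteration, whichever value $\theta$ has. Such an iteration has expected gap $2\gamma p(1-p)$, and later iterations have gap zero. The regret of PSRL thus increases to

$$\frac3p\cdot2\gamma p(1-p)=6\gamma(1-p)=4\gamma.\tag{4}$$

For CDPO, draw in advance the noise to be used in the first trial. Let $E$ be the event that $\theta=+1$ and this noise is $-2$, so that $\mathbb P(E)=1/9$. We show that on $E$ at most one trial is ever made.

If there is a first trial, it returns $-1$. By (LS), the unique least squares model is then $f_{-1}$, so $u(q_t)=0$. By (P), the objective in (1) is $4-\gamma u(\pi)/3$. Since $q_t$ is feasible, every solution of (1) has $u(\pi_t)=0$. No new trial is made, and the same reasoning applies at every later iteration.

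Let $M$ be the number of trials in the first $T$ iterations. Then

$$\mathrm{BayesRegret}(T,\mathrm{CDPO})\ge\gamma\,\mathbb E\Big[\mathbf 1_{\{\theta=1\}}\sum_{t=1}^T(1-u(\pi_t))\Big]=\gamma\,\mathbb E\big[\mathbf 1_{\{\theta=1\}}(T-M)\big]\ge\frac{\gamma(T-1)}9.\qquad\blacksquare$$

The example locates the error in [11]. Lemma B.6 of that paper bounds the confidence widths at the pairs *that generated the data*. Its Appendix A.2 applies the lemma along $q_t$ and along the optimal policy $\pi_{f_t}$ of a posterior sample. On $E$, both models stay in the confidence set, so the width at $(4,1)$ stays equal to $2$. The unexecuted policy $\pi_{f_t}$ selects that pair with probability $1/3$ at every iteration, and its expected widths have a linear sum.

The lower bound used only that $q_t$ is feasible. It therefore holds for every trust region containing $q_t$, including that of Section 4. Changing only the reference model does not help either.

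**Proposition 5.2 (No Reference Model Suffices).** *For every $\eta>0$, there is a problem on which PSRL has Bayesian regret at most $4\gamma$, while update (1) has Bayesian regret $\gamma\min\{\eta,1\}T/3$ however the policies $q_t$ are chosen.*

*Proof.* Start the two-model problem at state $4$ with probability $\lambda=\min\{\eta,1\}$, and at state $0$ otherwise. For PSRL, both the chance of learning $\theta$ and the expected gap are multiplied by $\lambda$, so (4) is unchanged.

Since $\nu_{q_t}(4)=(1-\gamma)\lambda\le\eta$, constraint (1) allows any change of $q_t$ at state $4$. While the posterior equals the prior, every solution therefore has $u(\pi_t)=0$. By induction no trial is ever made, and each iteration has expected gap $\gamma\lambda/3$. $\blacksquare$

With both changes, the conclusion of Claim A holds for every prior and every class of transition kernels.

**Theorem 5.3 (Mixed CDPO Matches PSRL).** *Let the two algorithms use the same planner $f\mapsto\pi_f$. For every $\eta\in[0,1)$ and every $T$,*

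$$\mathrm{BayesRegret}(T,\text{Mixed CDPO})\le\frac1{1-\eta}\,\mathrm{BayesRegret}(T,\mathrm{PSRL}).$$

*In particular, for $\eta\le2/3$, a bound $\mathcal D$ for PSRL gives the bound $3\mathcal D$.*

*Proof.* The policy $q_t$ is generated from the observed transitions and the agent's own randomness, so conditioning on it leaves the posterior $\phi(\cdot\mid\mathcal H_t)$ unchanged. As $c_t$ maximizes the posterior mean value, $\mathbb E\,G(c_t)\le\mathbb E\,G(q_t)$. The coin $Z_t$ is independent of $(f^*,q_t,c_t)$, and hence

$$\mathbb E\,G(\pi_t)=(1-\eta)\,\mathbb E\,G(q_t)+\eta\,\mathbb E\,G(c_t)\le\mathbb E\,G(q_t)=\frac{\mathbb E[Z_tG(q_t)]}{1-\eta}.$$

Now condition on all the coins. The model $f^*$ still has law $\phi$. Each iteration with $Z_t=1$ samples a model from the posterior given the earlier such iterations and executes its optimal policy. These iterations are therefore a run of PSRL of length $\sum_{t\le T}Z_t\le T$. Since regret is nondecreasing,

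$$\sum_{t=1}^T\mathbb E[Z_tG(q_t)]\le\mathrm{BayesRegret}(T,\mathrm{PSRL}).\qquad\blacksquare$$

The factor $1/(1-\eta)$ is sharp for this algorithm (Appendix A.1).

### 5.2 Policy Iterative Improvement

The estimation term in (2) vanishes as episodes get longer. In the two-model problem, however, an episode of any length contains at most one informative transition.

**Proposition 5.4 (Failure of the Improvement Bound).** *In the two-model problem, take $T=2$ and $\eta=(1-\gamma)/4$. For a suitable tie-breaking rule, the hypotheses of Claim B hold with $\kappa=4$. Yet for every $\delta\in(0,1/12)$ and all large $H$, inequality (2) fails at $t=2$ with probability at least $1/12$.*

### 5.3 Global Optimality of Mixed CDPO

Theorem 5.3 transfers any Bayesian regret bound from PSRL to Mixed CDPO. For a self-contained replacement of Claim C, we use the following conditions.

**Assumption 5.5 (Regularity).** States satisfy $\|s\|\le C$. Each $f\in\mathcal F$ maps $\mathcal S\times\mathcal A$ to $\mathcal S$ and has dynamics $s'=f(s,a)+\epsilon\in\mathcal S$. The noise is i.i.d., has the same law for all models, and satisfies $\mathbb E\,e^{\langle v,\epsilon\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, where $\sigma>0$. Every $V^f_\pi$ is $L$-Lipschitz.

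**Theorem 5.6 (Expected Regret of Mixed CDPO).** *Under Assumption 5.5, define $\beta$ by $\sqrt\beta=\sqrt{8\sigma^2\log(2NT)}+5\sqrt{H/T^3}$. Then*

$$\mathrm{BayesRegret}(T,\text{Mixed CDPO})\le\frac{\gamma L}{(1-\eta)(1-\gamma)}\Big(1+2C(d_E+1)+4\sqrt{Td_E\beta}+2C\gamma^HT\Big).$$

For $T\ge2$ and $H=\lceil\log T/(1-\gamma)\rceil$, the last term in the bracket is at most $2C$. If also $\log N=O(d_K\log T)$, the square-root term is $\tilde O(L\sigma\sqrt{d_Kd_ET})$ for fixed $\gamma$ and $\eta$. This is the rate announced in [11].

Besides concerning a different algorithm, the theorem differs from Claim C in three main ways. It uses a uniform Lipschitz constant in place of an expected one. It has a factor $1/(1-\gamma)$ on the leading term. It also depends on $H$, chiefly to account for the unobserved steps after an episode ends.

## 6 Conclusions & Future Work

CDPO as analyzed in [11] can have linear regret on a problem where PSRL has bounded regret. Sampling the reference model and measuring the trust region over episodes restores the factor three, by a direct comparison with PSRL. The price is the sampling step that CDPO was designed to remove.

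Our lower bounds concern the exact posterior mean in (1), which is the subject of the published theorems. The practical algorithm of [11] averages finitely many sampled models, and we make no claim about its experiments. How much exploration that finite average supplies is left for future work.

## A Proofs

### A.1 Sharpness of Theorem 5.3

Take the two-model problem with any $p\in(0,1/2)$. While $\theta$ is unknown, $u(c_t)=0$, so all trials enter the reference history. Each such iteration reveals $\theta$ with probability $(1-\eta)p/3$ under either model, and has expected gap $2(1-\eta)\gamma p(1-p)+\eta\gamma p$. Once $\theta$ is revealed, both $q_t$ and $c_t$ are optimal.

The regret of Mixed CDPO therefore increases to

$$6\gamma(1-p)+\frac{3\gamma\eta}{1-\eta}.$$

As in (4), that of PSRL increases to $6\gamma(1-p)$. The ratio tends to $1/(1-\eta)$ as $p\uparrow1/2$. $\blacksquare$

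### A.2 Proof of Proposition 5.4

Break least squares ties in favor of $f_{+1}$, and let all policies take action $0$ away from state $4$. Constraint (1) becomes $|u(\pi)-u(q_t)|\le1/4$. Hence $u(q_1)=1$ and $u(\pi_1)=3/4$.

We first check the visitation condition. The measure $\rho_\pi$ is affine in $u(\pi)$, so $\rho_{q_{t+1}}\le4\rho_{\pi_t}$ whenever $u(\pi_t)=3/4$. This covers $t=1$. For $t=2$, facts (P) and (LS) leave three cases for the first episode.

- It had no trial, or its trial returned $1$. Then $u(\pi_2)=3/4$.
- Its trial returned $-1$ or $-3$. Then $u(\pi_2)=0$, no new trial is made, and $q_3=\pi_2$.
- Its trial returned $3$. Then $\theta=+1$ and $u(\pi_2)=1$. The two outcomes sum to at least $2$, so $q_3=\pi_2$.

Thus $\kappa=4$ is valid in every case.

With probability $\frac13\cdot\frac34\cdot\frac13=\frac1{12}$, we have $\theta=+1$ and the first episode has a trial that returns $-1$. On this event $\tilde f_2=f_{-1}$ and $u(q_2)=u(\pi_2)=0$, so

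$$J(\pi_2)-J(\pi_1)=-3\gamma/4,\qquad\Delta(2)=\gamma.$$

The advantage of action $a$ is $\gamma\theta(a-u(\pi))$ at state $4$ and zero elsewhere, so $\iota\le\gamma$. The right side of (2) is therefore at least $\gamma/2-O(1/H)$, which is positive for large $H$. $\blacksquare$

### A.3 Proof of Theorem 5.6

We may assume that $N$ and $d_E$ are finite. By Theorem 5.3, it suffices to prove the bound for PSRL without the factor $1/(1-\eta)$.

For the analysis, continue each episode forever, with only its first $H$ transitions shown to the agent. Let $x_{t,h}=(s_{t,h},a_{t,h})$ and $w_{t,h}=\|f_t(x_{t,h})-f^*(x_{t,h})\|\le2C$.

Both $f_t$ and $f^*$ have law $\phi$, and $\pi_t=\pi_{f_t}$. Hence $\mathbb E\,G(\pi_t)=\mathbb E[J_{f_t}(\pi_t)-J(\pi_t)]$. Put $V=V^{f_t}_{\pi_t}$. The Bellman equation for $V$ and the Lipschitz condition give

$$\mathbb E\big[V(s_{t,h})-r(x_{t,h})-\gamma V(s_{t,h+1})\big]=\gamma\,\mathbb E\big[V(f_t(x_{t,h})+\epsilon)-V(f^*(x_{t,h})+\epsilon)\big]\le\gamma L\,\mathbb E\,w_{t,h}.$$

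Multiply by $\gamma^h$ and sum over $h$. The left side telescopes to $\mathbb E[J_{f_t}(\pi_t)-J(\pi_t)]$, so

$$\mathrm{BayesRegret}(T,\mathrm{PSRL})\le L\sum_{h\ge0}\gamma^{h+1}\,\mathbb E\sum_{t=1}^Tw_{t,h}.\tag{5}$$

Call iteration $t$ *good* if

$$\sum_{i<t}\sum_{h<H}\|f_t(x_{i,h})-f^*(x_{i,h})\|^2\le4\beta.$$

By Lemma B.1, the expected number of iterations $t\le T$ that are not good is at most one. For each fixed $h<H$, apply Lemma B.2 with $B=4\beta$ to the pairs $(f_t,x_{t,h})$ of the good iterations. This yields

$$\mathbb E\sum_{t=1}^Tw_{t,h}\le1+2Cd_E+4\sqrt{Td_E\beta}+2C.$$

For $h\ge H$, the same sum is at most $2CT$. Substituting both bounds into (5) proves the theorem. $\blacksquare$

## B Useful Lemmas

For $t\le T$, let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ be the Euclidean inner product and norm on sequences of vectors indexed by the $(t-1)H$ transitions in $\mathcal H_t$. We identify a function with its values at the observed state-action pairs.

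**Lemma B.1 (Posterior Samples Fit the Data).** *Under Assumption 5.5, PSRL satisfies $\mathbb P(\|f_t-f^*\|_t>2\sqrt\beta)\le1/T$ for each $t\le T$.*

*Proof.* Put $a=\sqrt{H/T^3}$ and $b=\sqrt{8\sigma^2\log(2NT)}$. Let $\mathcal G$ be a $T^{-2}$-cover of $\mathcal F$ of size $N$, and let $\hat g$ be a least squares fit to $\mathcal H_t$ within $\mathcal G$, with ties broken in a fixed order. Condition on $f^*$ and choose $g^*\in\mathcal G$ within $T^{-2}$ of it. Then $\|f^*-g^*\|_t\le a$.

For fixed $g\in\mathcal G$, applying the sub-Gaussian bound one transition at a time gives

$$\mathbb E\exp\Big(\frac{4\langle\epsilon,g-g^*\rangle_t-\|g-g^*\|_t^2}{8\sigma^2}\Big)\le1.$$

By Markov's inequality and a union bound, with probability at least $1-1/(2T)$,

$$4\langle\epsilon,g-g^*\rangle_t\le\|g-g^*\|_t^2+b^2\qquad\text{for all }g\in\mathcal G.$$

Let $v=\hat g-g^*$. Since $\hat g$ fits the data at least as well as $g^*$, on this event

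$$\|v\|_t^2\le2\langle\epsilon+f^*-g^*,v\rangle_t\le\tfrac12\|v\|_t^2+\tfrac12b^2+2a\|v\|_t.$$

It follows that $\|v\|_t\le b+4a$, and so $\|\hat g-f^*\|_t\le b+5a=\sqrt\beta$.

Now remove the conditioning. Both $\hat g$ and the norm are determined by $\mathcal H_t$, and $(\mathcal H_t,f_t)$ has the same law as $(\mathcal H_t,f^*)$. Hence $\|\hat g-f_t\|_t\le\sqrt\beta$ also holds with probability at least $1-1/(2T)$. A union bound and the triangle inequality finish the proof. $\blacksquare$

**Lemma B.2 (Sum of Prediction Errors).** *Let $m\le T$, and let $f^*,g_1,\dots,g_m\in\mathcal F$ be bounded in norm by $C$. Suppose the pairs $x_1,\dots,x_m$ satisfy $\sum_{i<j}\|g_j(x_i)-f^*(x_i)\|^2\le B$ for every $j$. Then the errors $w_j=\|g_j(x_j)-f^*(x_j)\|$ satisfy*

$$\sum_{j=1}^mw_j\le1+2Cd_E+2\sqrt{Bd_ET}.$$

*Proof.* Fix $\varepsilon\ge1/T$ and take $\lfloor B/\varepsilon^2\rfloor+1$ empty lists. Go through the indices with $w_j>\varepsilon$ in increasing order. Append $x_j$ to a list whose current entries satisfy $\sum_x\|g_j(x)-f^*(x)\|^2\le\varepsilon^2$. Such a list exists, since otherwise the sum over all lists would exceed $B$.

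Each entry is $\varepsilon$-independent of the earlier entries of its list, as witnessed by $g_j$ and $f^*$. Every list therefore has length at most $d_E$, and

$$\#\{j:w_j>\varepsilon\}\le d_E(1+B/\varepsilon^2).$$

For any $\varepsilon_0\ge1/T$, we obtain

$$\sum_jw_j=\int_0^{2C}\#\{j:w_j>\varepsilon\}\,d\varepsilon\le T\varepsilon_0+2Cd_E+\frac{Bd_E}{\varepsilon_0}.$$

Take $\varepsilon_0=\max\{1/T,\sqrt{Bd_E/T}\}$. $\blacksquare$

## C Additional Related Work

The closest precedent for Theorem 5.3 is the black-box reduction in [5, Section 5]. It runs a given bandit algorithm on randomly chosen rounds, withholds all other feedback from it, and plays a posterior mean maximizer on the remaining rounds. Algorithm 1 is this construction with independent coins and with PSRL as the given algorithm, and we observe that it solves a trust-region version of the conservative update. Mixtures of Thompson sampling and greedy play are also studied in [3].

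The proof of Theorem 5.6 condenses the analysis of [8, 7]. Its first step is the posterior sampling identity of [6], and its telescoping step is a form of the simulation lemma [4]. Lemmas B.1 and B.2 are versions of the confidence and counting arguments of [8]. Applying the counting argument separately at each time step follows [2].
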